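# On the Number of Rounds and Measurements Needed to Apply the Optimality Criterion for Analytic Convex SIP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of applying the optimality criterion of Kostyukova, Tchemisova and Yermalinskaya for convex Semi-Infinite Programming (SIP) problems with an analytic constraint function on an interval whose end points are not immobile. The criterion involves a matrix $\Psi$ defined by infinitely many conditions. Suppose that the problem has $n$ variables, that its immobile points and their orders (at most $q$) are known, and that the constraint function is accessible through exact linear measurements made in $R$ adaptive rounds. We show that $\min\{n,(q+1)/2\}$ rounds of values and gradients suffice to construct $\Psi$ with probability one. With fewer rounds, no randomized algorithm that evaluates finitely many derivatives can test optimality with guaranteed success probability above $1/2$. For constraint functions that are polynomials of degree $d$ in the decision variables, and for fixed $n$, $q$ and $R<\min\{n,(q+1)/2\}$, the number of linear measurements needed is of exact order $d^{\lfloor (n-1)/R\rfloor}$.

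**Key words:** Semi-Infinite Programming (SIP), immobile points, immobility orders, optimality criterion, lower bounds, adaptive algorithms

## 1 Introduction

In [4, 5], optimality in a convex SIP problem was reduced to optimality in a special Nonlinear Programming (NLP) problem. Its equality constraints are derivatives of the constraint function at the immobile points. For an analytic constraint function, [5] replaces these equalities by linear ones and obtains an optimality criterion that needs no Slater condition. The linear equalities are described by a matrix $\Psi$, which is specified by conditions on derivatives of all orders. No procedure for constructing it is given.

Here we construct $\Psi$ by finite procedures and show that they are optimal in a model of exact measurements. The obstruction comes from Theorem 3.1 of [5]: each successive derivative of even order is known to be convex only on the set cut out by the preceding ones. We show that its values elsewhere can conceal the next equality constraint. These constraints must then be discovered one after another, unless one pays for polynomial interpolation. The resulting threshold on the number of rounds and the exponent of the interpolation cost are both determined exactly (Theorem 2.2).

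The closest earlier algorithm is that of Wolkowicz [7], who computes the directions of constancy of one faithfully convex function by successive gradient cuts. Section 3 adapts this idea to the functions above, which need not be convex. Lower bounds on parallel convex optimization go back to Nemirovski [6]; see also [1, 8]. They too reveal hidden directions one at a time, but they concern approximate minimization with a bounded number of local queries per round. Our bounds concern exact optimality, hold in every dimension, and allow either arbitrary linear measurements or any finite number of derivative evaluations. Hiding a signal under a Gaussian term and orthogonalizing the queries is a known device in adaptive sensing; see [3]. Here the Gaussian term must also preserve convexity and the immobility order. We know of no earlier lower bound of this kind for the criterion of [5].

Section 2 recalls the criterion and states the main theorem. Section 3 constructs $\Psi$. Section 4 proves the lower bounds and applies them to the determination of immobility orders. Section 5 discusses their scope.

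## 2 The optimality criterion and its cost

### 2.1 Convex SIP problem and immobile points

Consider the problem
$$c(x)\to\min,\qquad\text{s.t. } f(x,t)\le 0,\quad t\in T=[t_*,t^*],\tag{2.1}$$
with $x\in\mathbb R^n$ and feasible set $X$. We write $f^{(s)}=\partial^sf/\partial t^s$. A prime denotes transposition, and $|x|$ is the Euclidean norm.

**Assumption 2.1** *The function $c$ is smooth and convex. The function $f$ is real analytic near $\mathbb R^n\times T$ and convex in $x$ for each $t\in T$. For each end point of $T$, some $x\in X$ satisfies the constraint strictly at that point.*

This is the analytic case of the setting of [5], and it is assumed throughout.

**Definition 2.1** *The immobility order $q(t)$ of $t\in T$ is the largest integer $q\ge-1$ such that $f^{(s)}(x,t)=0$ for all $x\in X$ and $0\le s\le q$. The point $t$ is immobile if $q(t)\ge0$.*

There are finitely many immobile points $t_1,\dots,t_p$. They are interior to $T$, and their orders $q_j=q(t_j)$ are odd. By [5, (3.22)], there is $\tilde x\in X$ with $f^{(q(t)+1)}(\tilde x,t)<0$ for all $t\in T$. Hence, for some $\gamma>0$,
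$$f(\tilde x,t)\le-\gamma w(t),\quad t\in T,\qquad w(t):=\prod_{j=1}^p(t-t_j)^{q_j+1}.\tag{2.2}$$

### 2.2 The matrix $\Psi$

Put
$$h(x)=\big(f^{(s)}(x,t_j),\ 0\le s\le q_j,\ j=1,\dots,p\big),\qquad H=\{x:\ h(x)=0\}.$$
Given $x^0\in X$, the special NLP problem of [5] has the constraints $h(x)=0$ and $f^{(q_j+1)}(x,t_j)\le0$, $j=1,\dots,p$, together with finitely many of the original constraints active at $x^0$. Its feasible set $Y$ satisfies $X\subset Y\subset H$.

The columns of $\Psi$ form a basis of the subspace parallel to the affine hull of $Y$. In [5, (3.47)], they are characterized by the vanishing of all derivatives of $h$ at $\tilde x$ along them.

**Theorem 2.1** ([5, Theorems 2.1 and 4.3]) *A point $x^0\in X$ is optimal in (2.1) if and only if there are finitely many non-immobile points $\tau_l\in T$ with $f(x^0,\tau_l)=0$, and numbers $\mu_j,\nu_l\ge0$ with $\mu_jf^{(q_j+1)}(x^0,t_j)=0$, such that*
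$$\Psi'\Big(\nabla c(x^0)+\sum_j\mu_j\nabla_xf^{(q_j+1)}(x^0,t_j)+\sum_l\nu_l\nabla_xf(x^0,\tau_l)\Big)=0.$$

Apart from $\Psi$, this test uses $f$ only through $f(x^0,\cdot)$ and $\nabla_xf(x^0,\cdot)$.

**Proposition 2.1** *The set $H$ is the affine hull of $X$. Thus the columns of $\Psi$ may be any basis of the subspace $L:=H-x^0$.*

**Proof.** The analytic map $h$ vanishes on the convex set $X$, and so on its affine hull. Conversely, if $z\in H$, then $f(z,t)/w(t)$ is bounded on $T$. By (2.2) and convexity, $\tilde x+\theta(z-\tilde x)\in X$ for small $\theta>0$. Hence $z$ lies in the affine hull of $X$. ■

### 2.3 Measurements and rounds

An algorithm is given $T$, $c$, a feasible point $x^0$, and all immobile points with their orders. It must decide whether $x^0$ is optimal.

**Definition 2.2** *A measurement is a linear functional $\lambda$ on the analytic functions of $x$. Its answer is the whole function $t\mapsto\lambda(f(\cdot,t))$. A point measurement evaluates one partial derivative in $x$, of any order $\ge0$, at one point. A probe at $x$ consists of the $n+1$ point measurements giving $f(x,\cdot)$ and $\nabla_xf(x,\cdot)$.*

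In each of its $R\ge1$ rounds, an algorithm chooses a finite list of measurements, depending on a random seed and on the answers from earlier rounds. Computation is exact and free of charge. As usual, its rules are measurable and are defined, within its budget, for all conceivable answers.

For odd $q\ge1$, let $\mathcal P(n,q)$ be the class of problems (2.1) whose immobility orders are at most $q$. Let $\mathcal P(n,q,d)$ be the subclass in which $f$ is a polynomial of degree at most $d$ in $x$. Denote by $Q_R(n,q,d)$ the least total number of measurements with which an $R$-round algorithm answers correctly, with probability at least $2/3$, on every problem in $\mathcal P(n,q,d)$. Put
$$k=\frac{q+1}{2},\qquad b=\Big\lfloor\frac{n-1}{R}\Big\rfloor .$$

**Theorem 2.2** [Main result]

1. *If $R\ge\min\{n,k\}$, then at most $n^2+1$ probes in $R$ rounds determine $\Psi$ and decide optimality, with probability one, on every problem in $\mathcal P(n,q)$.*

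2. *If $R<\min\{n,k\}$, then no $R$-round algorithm using point measurements has a guaranteed success probability greater than $1/2$ on $\mathcal P(n,q)$. This holds even if their finite number and their orders depend on the answers without any bound.*

3. *If $R<\min\{n,k\}$, $d\ge2R+2$ and $a=2\lfloor d/(2R+2)\rfloor$, then*
$$\binom{a+b-1}{b}\ \le\ Q_R(n,q,d)\ \le\ (n+1)\Big(1+R\binom{d+b+1}{b}\Big).$$
*In particular, $Q_R(n,q,d)=\Theta(d^{\,b})$ as $d\to\infty$ with $n,q,R$ fixed.*

The theorem follows from Theorem 2.1 and Theorems 3.1, 3.2, 4.1 and 4.2 below.

## 3 Construction of the matrix $\Psi$

### 3.1 Subspaces attached to an immobile point

Define
$$B(v,t)=f(x^0+v,t)-f(x^0,t)-\nabla_xf(x^0,t)'v.$$
This function is nonnegative and convex in $v$, and $B(0,t)=0$. Probes at $x^0$ and $x^0+v$ give $B(v,\cdot)$ and $\nabla_vB(v,\cdot)$. Put
$$M_j(s)=\{v:\ B^{(i)}(v,t_j)=0,\ 0\le i<s\},\qquad M=\bigcap_{j=1}^pM_j(q_j+1).$$

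**Proposition 3.1**

1. *Each $M_j(s)$ is a linear subspace, and $M_j(s+1)=M_j(s+2)$ for even $s$.*
2. *Let $s$ be even, $v\in M_j(s)$ and $g=\nabla_vB^{(s)}(v,t_j)$. Then $g$ is orthogonal to $M_j(s+2)$. If $v\notin M_j(s+2)$, then $g'v>0$.*
3. *$L=M\cap\ker\,\partial h(x^0)/\partial x$.*

**Proof.** The set $M_j(s)$ consists of the $v$ with $B(v,t)=O(|t-t_j|^s)$. It is therefore convex and contains $0$. It is also the common zero set of analytic functions, so it contains the line through any two of its points. Thus it is a subspace. A nonnegative analytic function cannot vanish to odd order at an interior point, which completes the proof of statement 1.

On $M_j(s)$, the function $\varphi=B^{(s)}(\cdot,t_j)$ is the limit of $s!\,B(\cdot,t)/(t-t_j)^s$ as $t\to t_j$. For even $s$ it is convex and nonnegative there, with zero set $M_j(s+2)$. For $u\in M_j(s+2)$ and every real $\alpha$,
$$0=\varphi(\alpha u)\ge\varphi(v)+g'(\alpha u-v).$$
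Hence $g'u=0$ and $g'v\ge\varphi(v)$. This proves statement 2.

Finally, the numbers $B^{(s)}(v,t_j)$, $s\le q_j$, are the components of $h(x^0+v)-(\partial h(x^0)/\partial x)v$. If $v\in L$, then $h$ vanishes on the line $x^0+\mathbb Rv$, so both terms vanish. The converse inclusion is immediate. ■

It remains to find $M$. The probe at $x^0$ is always made in the first round.

### 3.2 Finite procedures

**Theorem 3.1** *On $\mathcal P(n,q)$, the matrix $\Psi$ can be found deterministically with $n+1$ probes in $n$ rounds. On $\mathcal P(n,q,d)$, it can be found deterministically with $1+R\binom{d+b+1}{b}$ probes in $R$ rounds, for every $R\ge1$.*

**Proof.** Maintain subspaces $W\subset M\subset V$, starting from $W=\{0\}$ and $V=\mathbb R^n$. A *step* takes $v\in V\setminus W$ and uses $B(v,\cdot)$ and $\nabla_vB(v,\cdot)$ as follows.

- If $v\in M$, replace $W$ by $W+\mathbb Rv$.
- Otherwise, choose $j$ with $v\notin M_j(q_j+1)$, and let $s$ be the least index with $B^{(s)}(v,t_j)\ne0$. Then $s$ is even and $s+2\le q_j+1$. Replace $V$ by $V\cap g^\perp$, with $g$ from Proposition 3.1.

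Each step preserves the inclusions and reduces $\dim V-\dim W$ by one. After $n$ steps, $W=M=V$. This proves the first assertion.

For the second, begin each round by choosing $U\subset V$ with $U\cap W=\{0\}$ and
$$\dim U=r:=\min\{b+1,\ \dim V-\dim W\}.$$
Let $u_1,\dots,u_r$ be a basis of $U$. Every nonzero vector of $U$ is a multiple of a vector in one of the affine planes
$$\Pi_i=u_i+\operatorname{span}(u_1,\dots,u_{i-1}),\qquad i=1,\dots,r.$$
By polynomial interpolation, $\binom{d+i-1}{i-1}$ probes determine $B$ and $\nabla_vB$ on all of $\Pi_i$. The sum of these numbers is at most $\binom{d+b+1}{b}$.

Now perform steps with $v\in\bigcup_i\Pi_i$ until $U\cap V=U\cap W$. No further probes are needed. The difference $\dim(U\cap V)-\dim(U\cap W)$ starts at $r$ and falls by at most one per step, so at least $r$ steps are made. Since $R(b+1)\ge n$, the procedure ends within $R$ rounds. ■

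**Theorem 3.2** *On $\mathcal P(n,q)$, the matrix $\Psi$ can be found with probability one using $1+kn$ probes in $k$ rounds.*

**Proof.** Put $V_i=\bigcap_jM_j(\min\{2i,q_j+1\})$, so that $V_0=\mathbb R^n$ and $V_k=M$. Given $V_i$, probe at $x^0+v_1,\dots,x^0+v_n$, where the $v_l$ are independent standard Gaussian vectors in $V_i$.

Fix $j$ with $2i<q_j+1$. For $v\in V_i$, let $g(v)$ be the orthogonal projection of $\nabla_vB^{(2i)}(v,t_j)$ onto $V_i$, and let $E$ be the span of all these vectors. By Proposition 3.1,
$$V_i\cap E^\perp=V_i\cap M_j(2i+2).$$
The map $g$ is analytic, so the preimage of any proper subspace of $E$ has measure zero in $V_i$. Hence $g(v_1),\dots,g(v_n)$ span $E$ almost surely. The same probes serve all $j$, and they determine $V_{i+1}$. ■

## 4 Lower bounds

### 4.1 Two auxiliary propositions

Let $\eta$ be a standard Gaussian vector in $\mathbb R^D$ and let $\varepsilon$ be a parameter. Consider a deterministic procedure that asks a bounded number of questions $(e_l,\beta_l)\in\mathbb R^D\times\mathbb R$. Each question depends measurably on the earlier answers and receives the answer $e_l'\eta+\varepsilon\beta_l$. Call a run *masked* if some vector $u$ satisfies $e_l'u=\beta_l$ for all its questions.

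**Proposition 4.1** *If $E$ is a measurable set of masked runs, then $\liminf_{\varepsilon\to0}\Pr_\varepsilon(E)\ge\Pr_0(E)$.*

**Proof.** Subtract from each question a combination of the earlier ones, and rescale it, so that $e_l$ is orthogonal to the earlier vectors and has length $1$ or $0$. The answers change by an invertible rule that does not depend on $\varepsilon$. A run is now masked exactly when $e_l=0$ implies $\beta_l=0$.

Given the earlier answers, the component of $\eta$ orthogonal to $e_1,\dots,e_{l-1}$ is standard Gaussian in that orthogonal complement. Thus the next answer $z_l$ has distribution $N(\varepsilon\beta_l,1)$ if $|e_l|=1$, and it equals $\varepsilon\beta_l$ if $e_l=0$. On masked runs, $\Pr_\varepsilon$ therefore has density
$$\exp\sum_l\big(\varepsilon\beta_lz_l-\varepsilon^2\beta_l^2/2\big)$$
with respect to $\Pr_0$. This density tends to $1$ pointwise, and Fatou's lemma applies. ■

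Let $\mathcal F_d$ be the space of homogeneous polynomials of degree $d$ in $x$, and let $2\le a\le d$. For a subspace $K\subset\mathbb R^n$, let $P(K)\subset\mathcal F_d$ consist of the forms vanishing on $K$ to order at least $d-a+2$. In linear coordinates $\xi$ for which $K=\{\xi_1=\dots=\xi_b=0\}$, it is spanned by the monomials of degree at most $a-2$ in $\xi_{b+1},\dots,\xi_n$.

We use Galligo's theorem on generic initial ideals in the following form [2, Theorems 15.18, 15.20 and 15.23]. Let $S$ be a linear space of real forms of one degree, and order monomials lexicographically with $\zeta_1>\dots>\zeta_n$. For almost every invertible matrix $A$, the set of leading monomials of the forms $\phi(A\zeta)$, $0\ne\phi\in S$, is closed under replacing a factor $\zeta_l$ by $\zeta_{l'}$ with $l'<l$. This set has $\dim S$ elements.

**Proposition 4.2** *Let $1\le b<n$, and let $\Lambda$ be a space of linear functionals on $\mathcal F_d$ with $\dim\Lambda<\binom{a+b-1}{b}$. For almost every subspace $K$ of codimension $b$, the following holds: for each $\phi\in\mathcal F_d$, there is $\pi\in P(K)$ with $\lambda(\pi)=\lambda(\phi)$ for all $\lambda\in\Lambda$.*

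**Proof.** By duality, it suffices to show that no nonzero $\lambda\in\Lambda$ vanishes on $P(K)$. Identify $\lambda$ with the form $\hat\lambda(z)=\lambda\big((z'x)^d\big)$, where $\lambda$ acts in $x$.

Take a matrix $A$ with independent standard Gaussian entries, and put $\xi=A'x$. The subspace $K=\{\xi_1=\dots=\xi_b=0\}$ is uniformly distributed, and
$$\hat\lambda(A\zeta)=\sum_{|\alpha|=d}\frac{d!}{\alpha!}\,\lambda(\xi^\alpha)\,\zeta^\alpha .$$
Suppose that $\lambda\ne0$ vanishes on $P(K)$. Then every monomial of this form, including the leading one, has at least $a-1$ factors among $\zeta_{b+1},\dots,\zeta_n$.

For almost every $A$, Galligo's theorem lets us replace $a-1$ of these factors by any monomial of degree $a-1$ in $\zeta_1,\dots,\zeta_{b+1}$. This gives $\binom{a+b-1}{b}$ distinct leading monomials, contrary to the bound on $\dim\Lambda$. ■

### 4.2 Constraint functions of bounded degree

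In the rest of this section, $1\le R<\min\{n,k\}$ and $m=R+1\le k$. The hard problems have the form
$$x_1\to\min,\qquad\text{s.t. } f(x,t):=t^{2(k-m)}F(x,t)-t^{2k}\le0,\quad t\in[-1,1],\qquad x^0=0.\tag{4.1}$$
Here $F$ is a polynomial of degree at most $4m$ in $t$. The answer to a measurement $\lambda$ is thus equivalent to the $4m+1$ coefficients of $\lambda(F(\cdot,t))$.

Suppose that $F$ is nonnegative and convex in $x$, with $F(0,t)=0$. Then Assumption 2.1 holds, and
$$X=\{x:\ F(x,t)\le t^{2m}\ \text{ for all } t\in[-1,1]\}.$$
We have $f(0,t)=-t^{2k}$, and $-t^{2k}\le f(x,t)\le0$ for $x\in X$. So $t=0$ is the only immobile point, and its order is exactly $q$. All these problems give the algorithm the same initial data.

**Theorem 4.1** *Let $a\ge2$ be even and $d=a(R+1)$. An $R$-round algorithm making fewer than $\binom{a+b-1}{b}$ measurements has no guaranteed success probability greater than $1/2$ on the problems (4.1) in $\mathcal P(n,q,d)$.*

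**Proof.** Fix the algorithm and $\delta\in(0,1/2)$.

*Step 1. A random constraint function.* Choose independent uniformly distributed subspaces $K_1,\dots,K_R$ of codimension $b$, and put $\rho_i(x)=\operatorname{dist}(x,K_i)$. Equip $\mathcal F_d$ with a rotation-invariant scalar product. Given these subspaces, let $\eta_{is}$, $2i\le s\le4m$, be independent standard Gaussian elements of $P(K_i)$. Define
$$G_i(x,t)=t^{2i-2}\big(\rho_i(x)^a+t^2|x|^a\big)^m+\sigma\sum_{s=2i}^{4m}t^s\eta_{is}(x),\qquad i=1,\dots,R,\tag{4.2}$$
$$G_{R+1}(x,t)=t^{2R}|x|^d,\qquad F_i=\sum_{l=1}^i\varepsilon_lG_l,\quad i=1,\dots,R+1.$$
The positive constants $\sigma$ and $\varepsilon_l$ are chosen below, with $\varepsilon_1=1$. Note that $G_{i+1}$ contains only the powers $t^s$ with $2i\le s\le4m$, and that its coefficients lie in $\mathcal F_d$.

*Step 2. Convexity and the correct answers.* The polynomial $\Phi=\rho_i^a+t^2|x|^a$ is nonnegative and convex in $x$. Therefore
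$$\nabla_{xx}\Phi^m\succeq m\Phi^{m-1}\nabla_{xx}\Phi\succeq t^2\rho_i^{\,d-a}|x|^{a-2}I.$$
The second derivatives of a form $\pi\in P(K_i)$ have degree $d-2$ and vanish on $K_i$ to order at least $d-a$. Hence
$$\|\nabla_{xx}\pi(x)\|\le C\|\pi\|\,\rho_i^{\,d-a}|x|^{a-2},$$
where $C$ does not depend on $K_i$. It follows that all $G_i$ are convex in $x$, for $|t|\le1$, whenever $\sigma C\sum_{i,s}\|\eta_{is}\|\le1$. They are then also nonnegative, since they vanish with their gradients at $x=0$.

The subspace $K=\bigcap_iK_i$ has dimension at least $n-Rb\ge1$, and its distribution is rotation invariant. So, almost surely, $x_1$ does not vanish identically on $K$. Let $\mathcal C$ be the event that this property and the preceding inequality both hold. Choose $\sigma$ so that $\Pr(\mathcal C)>1-\delta$.

On $\mathcal C$, for any positive weights $\varepsilon_l$, we have two conclusions.

- For $x\in K$ and $i\le R$, we have $G_i(x,t)\le t^{2m}|x|^d$. With $F=F_R$, the set $X$ contains a neighbourhood of $0$ in $K$. Thus $x^0$ **is not optimal**.
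- We have $F_{R+1}\ge\varepsilon_{R+1}t^{2R}|x|^d$ and $2R<2m$. With $F=F_{R+1}$, letting $t\to0$ gives $X=\{0\}$. Thus $x^0$ **is optimal**.

*Step 3. Concealing the next term.* Write $\Pr[F]$ for probability when the algorithm runs on the random input $F$, without conditioning on $\mathcal C$. Let $A_i$ be the event that, for every $\phi\in\mathcal F_d$, some $\pi\in P(K_i)$ agrees with $\phi$ on all measurements of the first $i$ rounds. This event is determined by the seed, by $K_i$, and by the answers of the first $i-1$ rounds.

Let $1\le i\le R$. For every event $E$ determined by the seed, the subspaces and the answers of the first $i$ rounds, we claim that
$$\liminf_{\varepsilon\to0}\Pr[F_i+\varepsilon G_{i+1}](E)\ \ge\ \Pr[F_i](E\cap A_i).\tag{4.3}$$

Condition on the seed, on all the subspaces, and on all $\eta_{ls}$ with $l\ne i$. Up to a known term, the coefficient of $t^s$ in an answer is zero for $s<2i$. For $2i\le s\le4m$ it is
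$$\varepsilon_i\sigma\,\lambda(\eta_{is})+\varepsilon\,\lambda(G_{i+1,s}),$$
where $G_{i+1,s}$ is the coefficient of $t^s$ in $G_{i+1}$. This is the situation of Proposition 4.1, with $\eta=(\eta_{is})_s$.

On $A_i$, each $G_{i+1,s}$ agrees on all measurements made with an element of $P(K_i)$. So the run of the first $i$ rounds is masked. Apply Proposition 4.1 to $E\cap A_i$, and remove the conditioning by Fatou's lemma. This proves (4.3).

*Step 4. Choice of the weights.* We arrange by induction that
$$\Pr[F_i](A_i)>1-\delta,\qquad i=1,\dots,R.\tag{4.4}$$
The measurements of the first round are independent of $K_1$. By Proposition 4.2, $\Pr[F_1](A_1)=1$.

Suppose that (4.4) holds for some $i<R$. On input $F_i$, the entire run is independent of $K_{i+1}$. Proposition 4.2 therefore gives $\Pr[F_i](A_{i+1})=1$. By (4.3) with $E=A_{i+1}$, a sufficiently small $\varepsilon_{i+1}>0$ yields (4.4) for $i+1$.

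*Step 5. The success probability.* Let $E$ be the event that the output is "not optimal". By (4.3) and (4.4) with $i=R$, we can choose $\varepsilon_{R+1}>0$ such that
$$\Pr[F_{R+1}](E)\ge\Pr[F_R](E)-2\delta.$$
Choose between $F_R$ and $F_{R+1}$ by a fair coin. The probability of the output "not optimal" on $F_R$ or "optimal" on $F_{R+1}$ is at most $1/2+\delta$. Conditionally on $\mathcal C$, this is the probability of success, and it is at most
$$\frac{1/2+\delta}{1-\delta}\le\frac12+3\delta.$$
Some problem in the class therefore has success probability at most $1/2+3\delta$. Since $\delta$ is arbitrary, the theorem is proved. ■

**Remark 4.1** The bound is also strong in high dimension. For $n\ge5$ and $d=n^2$, the parameters of Theorem 2.2 satisfy $a/b\ge n/2-2$. Hence $Q_R\ge(n/2-2)^b$ whenever $R<\min\{n,k\}$. If $q\ge2n-1$, a number of measurements polynomial in $n$ thus requires $\Omega(n)$ rounds.

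### 4.3 Constraint functions of unbounded degree

Theorem 4.1 needs a budget fixed in advance. An algorithm could instead learn the degree in one round and interpolate in the next. To exclude this, we let the degrees of the successive terms grow.

**Theorem 4.2** *An $R$-round algorithm making finitely many point measurements in each round has no guaranteed success probability greater than $1/2$ on the problems (4.1) in $\mathcal P(n,q)$.*

**Proof.** We modify the preceding proof. Let $K_1,\dots,K_R$ be independent uniformly distributed hyperplanes through $0$. We shall choose even integers $2\le N_1\le\dots\le N_R$. Writing $N=N_i$, replace (4.2) by
$$G_i=t^{2i-2}\Big(\rho_i^N+t^2\big(|x|^N+|x|^{N+N^2}\big)\Big)^m+\sigma_i\rho_i^{Nm}\sum_{s=2i}^{4m}t^s\eta_{is}(x).$$
Now the $\eta_{is}$ are polynomials of degree at most $N^2$ with independent standard Gaussian coefficients. Put $G_{R+1}=t^{2R}|x|^{N_R}$.

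As in Step 2, the Hessian of the first term of $G_i$ is at least
$$t^{2i}\rho_i^{N(m-1)}|x|^{N-2}\big(1+|x|^{N^2}\big)I.$$
For a polynomial $\pi$ of degree at most $N^2$, the inequality $\rho_i\le|x|$ gives
$$\|\nabla_{xx}(\rho_i^{Nm}\pi)\|\le C_N\|\pi\|\,\rho_i^{Nm-2}\big(1+|x|^{N^2}\big)\le C_N\|\pi\|\,\rho_i^{N(m-1)}|x|^{N-2}\big(1+|x|^{N^2}\big).$$
Once $N_i$ is fixed, we can therefore choose $\sigma_i>0$ so that $G_i$ is convex with probability greater than $1-\delta/R$. On $K_i$ we have $G_i\le t^{2m}(|x|^N+|x|^{N+N^2})^m$. Both conclusions of Step 2 follow as before.

Let $A_i$ now be the event that the first $i$ rounds contain at most $N_i$ measurements, all of order less than $N_i$, and none at a point of $K_i\setminus\{0\}$. We check that such a run is masked. Let $\phi$ be a coefficient of $G_{i+1}$ as a polynomial in $t$, and let $N=N_i$.

- At $x=0$, both $\phi$ and every polynomial $\rho_i^{Nm}\pi$ vanish to order at least $N$.
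- At the other measured points, $\rho_i\ne0$. There are at most $N$ of them. Hermite interpolation gives a polynomial $\pi$ of degree less than $N^2$ whose derivatives of order less than $N$ agree there with those of $\phi/\rho_i^{Nm}$.

Thus $\rho_i^{Nm}\pi$ and $\phi$ agree on all the measurements. Proposition 4.1, applied to the procedure stopped before it exceeds $N_i$ measurements, again gives (4.3).

A fixed nonzero point lies in a random hyperplane with probability zero. We can therefore choose $N_1$ so large that (4.4) holds for $i=1$. Suppose that it holds for some $i<R$. On input $F_i$, the run is finite and independent of $K_{i+1}$, so $\Pr[F_i](A_{i+1})\to1$ as $N_{i+1}\to\infty$. Choose $N_{i+1}$ with
$$\Pr[F_i](A_i\cap A_{i+1})>1-\delta.$$
Then choose $\sigma_{i+1}$ as above, and $\varepsilon_{i+1}$ by (4.3). This proves (4.4), and Step 5 applies unchanged. ■

### 4.4 The matrix $\Psi$ and the immobility orders

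In both proofs, $L\ne\{0\}$ for $F_R$ and $L=\{0\}$ for $F_{R+1}$. The lower bounds therefore apply already to deciding whether $\Psi$ has any columns. They also apply to the task of the algorithm of [4], which determines the immobility orders.

**Corollary 4.1** *Suppose that an algorithm is given a feasible point and the unique immobile point, whose order is known to be $q$ or $q+2$. For $R<\min\{n,(q+1)/2\}$, the lower bounds of Theorems 4.1 and 4.2 hold for deciding which order occurs.*

**Proof.** In (4.1), replace $-t^{2k}$ by $t^{2k}(x_1-t^2)$. Measurements give the same information about $F$. On the event $\mathcal C$, the point $x=0$ is feasible, $t=0$ is the only immobile point, and $f(x,t)=O(t^{2k})$ for every feasible $x$.

For $F=F_R$, take a sufficiently small multiple $x$ of a vector in $K$ with negative first coordinate. Then
$$f(x,t)\le t^{2k}\big(C|x|^2+x_1\big),\qquad C|x|^2+x_1<0.$$
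So the order is $q$. For $F=F_{R+1}$, we again have $X=\{0\}$. Now $f(0,t)=-t^{2k+2}$, so the order is $q+2$. ■

**Example 4.1** Let $n=2$, $\varepsilon\ge0$, $x^0=0$, and consider
$$x_1\to\min,\qquad\text{s.t. }(x_2^2+t^2|x|^2)^2+\varepsilon t^2|x|^4-t^4\le0,\quad t\in[-1,1].$$
The point $t=0$ is immobile, with order $3$. The nontrivial equality constraints of the special NLP problem are
$$x_2^4=0,\qquad 4x_2^2|x|^2+2\varepsilon|x|^4=0.$$
For $\varepsilon=0$, the second function is not convex on $\mathbb R^2$.

Apply Theorem 3.1. A probe at $(1,1)'$ gives $g=(0,4)'$ and reduces $V$ to the line $x_2=0$. A second probe, at $(1,0)'$, gives $f^{(2)}=2\varepsilon$ at $t=0$. If $\varepsilon=0$, then $\Psi=(1,0)'$ and $x^0$ is not optimal. If $\varepsilon>0$, then $L=\{0\}$ and $x^0$ is optimal.

The second probe must be placed on the line found by the first. By Theorem 2.2, two rounds always suffice on $\mathcal P(2,3,d)$ with at most five probes, whereas one round requires $\Theta(d)$ measurements.

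## 5 Conclusion

For analytic convex SIP problems under Assumption 2.1, the infinite system defining $\Psi$ can be replaced by finitely many values and gradients. When the immobility orders are at most $q$, the least number of rounds in which point measurements can decide optimality is exactly $\min\{n,(q+1)/2\}$. Below this threshold, polynomial problems of degree $d$ cost $\Theta(d^{\lfloor(n-1)/R\rfloor})$ linear measurements for fixed $n,q,R$. No reformulation of the criterion can avoid this cost, since the bounds apply to every algorithm in the model.

The bounds concern exact optimality and access through measurements. The weights in the hard problems are small, and in our proofs they depend on the algorithm. We make no claim about approximate optimality, or about bit complexity when all coefficients are given.
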